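# A doubling cascade before the Edge of Criticality in Binary Echo State Networks of large degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary Echo State Network is on the Edge of Criticality (EoC) when a one-neuron perturbation spreads at rate $\lambda=1$. We show that the echo state property, required for all input sequences, can be lost well before this edge. We study Erdős–Rényi reservoirs with balanced signs, large fixed mean degree $k$ and size tending to infinity. The input takes at most $k^{1/4}$ levels, at least $2$ apart, whose rates $\lambda(u)$ are bounded by a constant below one. If $\sum_u\lambda(u)^b>1$ for an integer $b\ge1$, then with high probability some periodic input has at least $2^b$ responses. If the sum is below one and the reservoir is conditioned to have no short cycles, then with probability close to one no input has more than $2^{b-1}$. For a symmetric two-level input, echo states are thus lost at $\lambda=1/2$, and the maximal number of responses doubles at $\lambda=2^{-1/b}$. For weakly asymmetric weights and weak signals, the same holds within the positive phase, up to an error $k^{-1/5}$ in the sums.

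## 1. Introduction

An Echo State Network (ESN) is usually asked to meet two requirements. Its state should be determined by the input history, which is the echo state property (ESP) [2]. It should also work close to the EoC, where perturbations neither grow nor decay. Verzelli, Livi and Alippi [1] introduced binary ESNs (bESNs) as a model in which this edge can be studied analytically. They proposed the curve $k=1/(2d^2)$ for mean degree $k$ and weight asymmetry $d$, and observed numerically that a signal shrinks the chaotic region. They did not ask whether the networks on the ordered side have the ESP.

In this paper, we bound how close to the EoC an ordered bESN of large degree can be placed while keeping the ESP. Under the assumptions listed in the abstract, the ESP has its own threshold, $\sum_u\lambda(u)=1$. Beyond it, we construct a periodic input, tailored to the reservoir, that keeps a perturbation alive forever. Consequently, the Lyapunov exponent must lie below zero by at least the entropy of the input.

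This threshold is the first of a cascade. We determine how many bits of the initial state the best input can preserve, with matching bounds for reservoirs without short cycles. The results concern a fixed weight matrix, infinite time and all input sequences at once. They use no annealed approximation. To our knowledge, neither the threshold nor the cascade has been identified before.

## 2. Background material

### 2.1 Echo states

A *response* to an input $(u[n])_{n\in\mathbb Z}$ is a sequence of states $(x[n])_{n\in\mathbb Z}$ that obeys the update rule at all times. The ESP holds for an alphabet $U$ if every input with values in $U$ has exactly one response [2, 3]. We write $\mathcal I$ for the largest number of responses to such an input. This is a worst-case, finite-state counterpart of the echo index of Ceni et al. [6], whose dependence on the input is studied in [7].

For smooth reservoirs, specially built examples show that linear stability does not imply the ESP [4]. For large random ones, a local form of the ESP has been characterized through the mean-field Lyapunov exponent [5].

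### 2.2 Random Boolean and threshold networks

The criterion $\lambda=1$ comes from the annealed approximation [8], and is rigorous over short times [12]. Bertschinger and Natschläger [9] applied this approximation to input-driven threshold networks and associated the ordered phase with fading memory. In models close to ours, the criterion places the edge at mean fields of order $\sqrt{k\log k}$ [10, 11]. For bESNs this means $kd^2\approx\frac14\log k$, instead of the value $1/2$ of [1]. We take $\lambda=1$ as the EoC and do not claim this correction as new.

In autonomous frozen networks, almost all nodes belong to a stable core [13], and fixed points differ only downstream of short cycles [14]. We borrow from these works the use of undetermined states and the idea that cycles store bits. With an input, one must also control all the sequences that could steer a perturbation.

## 3. Binary echo state network

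The weights $W_{ij}$, $1\le i,j\le N$, are independent. They equal $\pm1$ with probability $(\frac12\pm d)k/N$ and vanish otherwise. There is a link $j\to i$ when $W_{ij}\ne0$. As in [1], all neurons receive the same signal:

$$x_i[n+1]=\operatorname{sgn}\Big(\sum_jW_{ij}x_j[n]+u[n]\Big).\tag{1}$$

With $\operatorname{sgn}0=1$, a real input $u$ acts as $\lfloor u\rfloor+\frac12$. We therefore take an alphabet $U$ of $q$ half-integers, and call it *separated* if its letters differ by at least $2$. The magnetization is $m(x)=N^{-1}\sum_ix_i$.

Let $Z_m$ be the difference of independent Poisson variables with means $k(\frac12\pm dm)$. Define

$$\lambda(m,u)=k\,\mathbb P(|Z_m+u|<1),\qquad\lambda(u)=\lambda(1,u),\qquad\Lambda_b=\sum_{u\in U}\lambda(u)^b .$$

For large $N$, $\lambda(m,u)$ is the mean number of neurons changed in one step by a single flip, in a state of magnetization $m$ independent of $W$. We consider two regimes.

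- **Balanced:** $d=0$. All responses are counted, and we set $\varepsilon_k=0$.
- **Biased:** $d>0$, $kd^2\le\log k$ and $|u|\le\sqrt k$ on $U$. We count only responses in the *positive phase*, meaning that $m(x[n])\ge1/5$ for all $n$, and understand $\mathcal I$ and the ESP accordingly. We set $\varepsilon_k=k^{-1/5}$.

The parameters $k,d,U$ are fixed as $N\to\infty$, and "w.h.p." means with probability tending to one. Let $\mathcal G_g$ be the event that there is no directed cycle of length at most $g$. For fixed $g$, its probability is bounded away from zero by Harris's inequality.

### 3.1 The cascade

**Theorem 1.** *For every $\lambda_*\in(0,1)$ there is $k_0$ with the following property. Let $k\ge k_0$, and assume one of the two regimes. Let $U$ be separated, with $q\le k^{1/4}$ and $\max_U\lambda(u)\le\lambda_*$. Let $b\ge1$ be an integer.*

*(i) If $\Lambda_b>1+\varepsilon_k$, then w.h.p. some periodic input has at least $2^b$ responses.*

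*(ii) If $\Lambda_b<1-\varepsilon_k$, then*
$$\lim_{g\to\infty}\liminf_{N\to\infty}\mathbb P(\mathcal I\le2^{b-1}\mid\mathcal G_g)=1 .$$
*For $b=1$, part (ii) does not need separation.*

Part (i) also holds given $\mathcal G_g$. In the balanced regime with $q\ge2$, let $\beta>0$ solve $\sum_u\lambda(u)^\beta=1$. If $\beta$ is not an integer, then
$$\mathcal I=2^{\lfloor\beta\rfloor}$$
with conditional probability tending to one as in (ii). For $U=\{-A,A\}$ the two rates coincide, and the steps occur at $\lambda=2^{-1},2^{-1/2},2^{-1/3},\dots$ These values accumulate at the EoC. The theorem covers any given number of them once $k$ is large.

Heuristically, a flipped neuron can pass its flip to $\lambda(u)$ neurons under the letter $u$, and different letters select different neurons. An input chosen with knowledge of $W$ thus has $\Lambda_1$ options per step. To carry $b$ flips with the same letter, it has $\Lambda_b$.

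### 3.2 Distance from the edge

For independent letters with law $\pi$, the mean-field Lyapunov exponent in the balanced regime is $\sum_u\pi(u)\log\lambda(u)$. Let $H(\pi)$ be the Shannon entropy of $\pi$.

**Corollary 2.** *Assume the hypotheses of Theorem 1 in the balanced regime. If the probability of the ESP does not tend to zero, then $\sum_u\pi(u)\log\lambda(u)\le-H(\pi)$ for every law $\pi$ on $U$.*

*Proof.* Part (i) gives $\Lambda_1\le1$. By Jensen's inequality, $\sum_u\pi(u)\log(\lambda(u)/\pi(u))\le\log\Lambda_1$. ∎

In the $(k,d)$ plane of [1], a weak signal of amplitude $A$ moves the ESP boundary away from the EoC by about $\frac12\log A$ in $kd^2$.

**Corollary 3.** *Let $\epsilon>0$ and $k\ge k_0(\epsilon)$. Allow all real signals in $[-A,A)$, for an integer $1\le A\le k^{1/4}/2$. Suppose that $d>0$ and $\frac14\log(2k/\pi)+\epsilon\le kd^2\le\log k$, and put*
$$\Delta=kd^2-\tfrac14\log(2kA^2/\pi).$$
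*If $\Delta<-\epsilon$, the ESP in the positive phase fails w.h.p. If $\Delta>\frac12\log2+\epsilon$, it holds in the sense of (ii).*

*Proof.* By (2) below, each of the $2A$ letters has $\lambda(u)=(1+o_k(1))e^{-2\Delta}/A+O(k^{-0.49})$. With $b=1$, apply (i) to every second letter and (ii) to all letters. ∎

## 4. Proofs

We write $o_k(1)$ for terms that vanish as $k\to\infty$, and $o(1)$ for terms that vanish as $N\to\infty$. Put
$$\rho=k^{-0.48},\qquad\kappa=k^{0.44},\qquad s(u)=\operatorname{sgn}(u+2kd).$$

### 4.1 Preliminary estimates

**Lemma 4.** *Every $u\in U$ satisfies $(u+2kd)^2\ge k(\log k-O(1))$. Moreover, let $Z$ be a difference of independent Poisson variables, with mean $\mu$ and variance $v$, and let $j\in\mathbb Z$. If $y=1+|j+u|+|\mu-2kd|+|v-k|$ is at most $k^{0.45}$, then*
$$2k\,\mathbb P(Z=j)=\lambda(u)+O\big(y\sqrt{\log k/k}\big).$$

*Proof.* The characteristic function of $Z$ is $\exp(-v(1-\cos t)+i\mu\sin t)$. On $[-\pi,\pi]$ it differs from $\exp(-vt^2/2+i\mu t)$ by at most $(vt^4+|\mu||t|^3)e^{-2vt^2/\pi^2}$. For $v\sim k$ and $\mu=O(\sqrt{k\log k})$, Fourier inversion gives, uniformly in $j$,

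$$2k\,\mathbb P(Z=j)=\frac{2k}{\sqrt{2\pi v}}\,e^{-(j-\mu)^2/2v}+O\big(\sqrt{\log k/k}\big).\tag{2}$$

Together with $\lambda(u)\le1$, this proves the first claim. Hence $(j-\mu)^2/v\ge\log k-O(1)$ throughout the stated range. There the main term of (2) has partial derivatives $O(\sqrt{\log k/k})$ in $j$, $\mu$ and $v$, which proves the second claim. ∎

In the biased regime it follows that $s(u)=1$. In that regime, every sign $s$ below is $+1$.

If $v\in\{0,\pm1\}^N$ has at most $rN$ nonzero entries, then $|\mathbb E(Wv)_i|\le2kdr$, and Bernstein's inequality gives

$$\mathbb P\big(|(Wv)_i-\mathbb E(Wv)_i|\ge t\big)\le2\exp\Big(-\frac{t^2}{2(kr+t)}\Big).\tag{3}$$

We also use a union bound. Take at most $e^{aN}$ tests, fixed in advance, each applied to single rows of $W$ and failed with probability at most $p$. A given test is failed by at least $yN$ rows with probability at most $(ep/y)^{yN}$. So w.h.p. this happens for no test, provided that

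$$y\log\frac{y}{ep}>a.\tag{4}$$

For tests indexed by sets of at most $rN$ neurons, with $\rho\le r\le1$, we may take $a=r\log k$.

### 4.2 Almost all neurons forget

Let $S$ be a set of neurons. An *$S$-run* is a sequence of states and letters that obeys (1) at all $i\notin S$, while the neurons in $S$ take arbitrary values. It either starts from $\mathbf 1$ or is infinite to the left. In the biased regime, left-infinite runs must lie in the positive phase.

For a word $w$, let $Y^S_w$ be the smallest subcube of $\{\pm1\}^N$ containing the final states of all $S$-runs whose input ends with $w$. Its nonconstant coordinates are called *undetermined*. This subcube grows with $S$, shrinks when $w$ is extended to the left, and **does not depend on the rows of $W$ indexed by $S$**.

**Lemma 5.** *For every $\delta>0$ there is $R$ such that, for every constant $c$, the following hold w.h.p. for all $S$ with $|S|\le\log^cN$.*

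*(a) In every $S$-run, the state following a letter $u$ is within Hamming distance $\rho N$ of $s(u)\mathbf 1$.*

*(b) Every $Y_w^S$ with $|w|\ge R$ has at most $\delta N$ undetermined coordinates.*

*Proof.* **Step 1: part (a).** Fix a state $x$, with $m(x)\ge1/5$ in the biased regime. The mean of $s(u)((Wx)_i+u)$ is at least $|u+2kd|/6$. By Lemma 4 and (3), neuron $i$ outputs $-s(u)$ with probability at most $k^{-1/80}$. Apply (4) with $a=\log2$. W.h.p., every such $x$ is mapped within distance $100N/\log k$ of $s(u)\mathbf 1$.

Now let $x=s(\mathbf 1-2\cdot\mathbf 1_E)$ with $|E|\le rN$, where $r=2^j\rho\le300/\log k$ and $j\ge0$. The output $-s(u)$ requires
$$|(W\mathbf 1)_i-2kd|\ge0.99\sqrt{k\log k}\quad\text{or}\quad|(W\mathbf 1_E)_i|\ge0.004\sqrt{k\log k}.$$
The first event does not involve $E$ and has probability at most $k^{-0.49}$. So w.h.p. it holds for at most $\rho N/10$ rows. The second has probability $e^{-\Omega(\log k/r)}\le k^{-100}$. By (4), w.h.p. it holds for at most $rN/10$ rows, whatever $E$ is.

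Since $|S|=o(N)$, the distance bound halves at each step until it reaches $\rho N$, and it stays there. This proves (a) for both kinds of run.

**Step 2: one subcube suffices.** Call a subcube *thin with sign $s$* if it has at most $\kappa N/k$ undetermined coordinates and contains a state within $\rho N$ of $s\mathbf 1$. Fix $\gamma>0$ with $(1+4\gamma)\lambda_*<1$.

Let $Y$ be thin with sign $s$. Let $Q$ be its undetermined set and $E$ the set of coordinates fixed to $-s$. Let $J_i$ count the links from $Q$ to $i$. Call $i$ *exceptional* for $Y$ unless
$$J_i\le(1+\gamma)\kappa,\qquad|(W\mathbf 1_Q)_i|\le\gamma\kappa,\qquad|(W\mathbf 1_E)_i|\le\gamma\kappa .$$
By Chernoff's bound and (3), each condition fails with probability $e^{-\Omega(k^{0.36})}$. By (4), w.h.p. every thin subcube has at most $3k^{-0.83}N$ exceptional neurons. For any other neuron and any $x\in Y$,
$$|(Wx)_i-s(W\mathbf 1)_i|\le(1+4\gamma)\kappa .$$
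Its output under $u$ is then $\operatorname{sgn}(s(W\mathbf 1)_i+u)$, unless it belongs to
$$D_{s,u}=\{i:|s(W\mathbf 1)_i+u|\le(1+4\gamma)\kappa\}.$$
Neither this output nor $D_{s,u}$ depends on $Y$. By Lemma 4 and the law of large numbers, w.h.p.
$$|D_{s,u}|\le\big((1+4\gamma)\lambda_*+o_k(1)\big)\kappa N/k .$$

Take any $6q$ thin subcubes of sign $s$. Their images under $u$, with arbitrary values on $S$, all agree outside a set of size at most

$$|D_{s,u}|+18qk^{-0.83}N+|S|\le\kappa N/k.\tag{5}$$

Let $\mathcal X_{s,u}$ be the set of final states of $S$-runs whose last letter is $u$ and whose previous state is within $\rho N$ of $s\mathbf 1$. Let $M$ be the least number such that every $\mathcal X_{s,u}$ is covered by at most $M$ thin subcubes of sign $s(u)$. It is finite, because single states are thin by (a).

The previous states for $\mathcal X_{s,u}$ are covered by at most $2qM+1$ thin subcubes of sign $s$, where the extra one accounts for the initial state $\mathbf 1$. Split these into groups of at most $6q$ and apply (5). This gives
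$$M\le\Big\lceil\frac{2qM+1}{6q}\Big\rceil\le\lceil M/2\rceil,$$
so $M=1$. Hence every $Y^S_w$ with $|w|\ge2$ is thin.

**Step 3: contraction.** Fix $\lambda_*<\lambda_1<\lambda_2<1$. Step 2 proves (b) for $(R,\delta)=(2,\kappa/k)$. Suppose that (b) holds for $(R,\delta)$ and all $c$, with $\delta\le\kappa/k$. We prove it for $(R+1,\lambda_2\delta)$ and all $c$.

Let $Y$ be a thin subcube, independent of row $i$, with at most $\delta N$ undetermined coordinates. Let $K_i$ be the contribution of its fixed coordinates to $(Wx)_i$. The output of $i$ is nonconstant on $Y$ exactly when $|K_i+u|<J_i$, which allows $2J_i$ values of $K_i$. The variables $K_i$ and $J_i$ are independent, and $\mathbb EJ_i\le k\delta$. Singling out one link and using Chernoff's bound gives $\mathbb P(J_i>2\kappa)\le k\delta e^{-\kappa/4}$. By Poisson approximation and Lemma 4, the output is nonconstant with probability at most
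$$2k\delta\cdot\frac{\lambda_*+o_k(1)}{2k}+k\delta e^{-\kappa/4}\le\lambda_1\delta .$$

Let $B$ be a set of $n=\lceil\log^{c+2}N\rceil$ neurons outside $S$. If they are all undetermined in $Y^S_{wu}$, their outputs are all nonconstant on the larger cube $Y_w^{S\cup B}\supseteq Y_w^S$. This cube is independent of their rows.

Let $V$ count the undetermined coordinates of $Y^S_{wu}$ outside $S$. Let $\mathcal E$ be the event that (a) and the induction hypothesis hold with exponent $c+3$. Summing over $B$ gives
$$\mathbb E\Big[\tbinom Vn\mathbf 1_{\mathcal E}\Big]\le\tbinom Nn(\lambda_1\delta)^n .$$
Hence $\mathbb P(V>\lambda_2\delta N-|S|,\ \mathcal E)\le(\lambda_1/\lambda_2+o(1))^n$. This survives a union bound over $S$, $w$ and $u$. Finitely many iterations prove (b). ∎

By (a) and compactness, w.h.p. every input has at least one response in the positive phase of the biased regime.

**Fresh rows.** We record how the lemma will be used. Let $\hat x^S_w$ be the state reached from $\mathbf 1$ under $w$ when the neurons of $S$ are held at $1$, and put $\hat x_w=\hat x_w^\emptyset$. Both states lie in $Y_w^S$.

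Let $\lambda_-(u)$ and $\lambda_+(u)$ be the minimum and maximum of $\lambda(m,u)$ over $m\in[1-2\rho,1]$. In the balanced regime, $\lambda(m,u)$ does not depend on $m$. In the biased regime, Lemma 4 gives $\lambda_\pm(u)=\lambda(u)+O(k^{-0.47})$. Since $q\le k^{1/4}$ and $\sup_bb\lambda_1^{b-1}<\infty$, in both cases

$$\Big|\sum_u\lambda_\pm(u)^b-\Lambda_b\Big|\le\varepsilon_k .\tag{6}$$

Suppose that some links inside $S$ are prescribed to be present. For $i\in S$, let $Z_i(w)$ be the sum of $W_{ij}\hat x^S_{w,j}$ over the unprescribed links $j\to i$. Condition on the prescribed links and on the rows outside $S$. Those rows decide whether the conclusions of Lemma 5 hold for this $S$, and we assume that they do. The rows in $S$ remain independent, and Poisson approximation gives

$$k\,\mathbb P(|Z_i(w)+u|<1)=\lambda(m(\hat x_w^S),u)+o(1),\tag{7}$$

where the main term lies in $[\lambda_-(u),\lambda_+(u)]$. Also, for $|w|\ge R$,

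$$\mathbb P(i\text{ has an unprescribed link from an undetermined coordinate of }Y^S_w)\le k\delta.\tag{8}$$

### 4.3 Inputs that preserve $b$ bits

We prove (i). By (6), $\Theta=\sum_u\lambda_-(u)^b>1$. Choose $\eta>0$ with $1+\eta<\Theta$. Choose $\delta$ with $2qk^2\delta\le\eta\min_u\lambda_-(u)$, and take $R$ from Lemma 5. Two more constants, first $L$ and then $R'\ge R$, will be taken large.

Put $\ell=bL$. Let $z$ be an input of period $L$, and let $w_t$ be its $R'$ letters before time $t$. Let $C=(i_t)_{t\in\mathbb Z/\ell}$ be a sequence of distinct neurons. Call $(C,z)$ *open* if all links $i_t\to i_{t+1}$ are present and, with these links prescribed and $S=C$,

$$|Z_{i_{t+1}}(w_t)+z_t|<1\qquad(0\le t<\ell).\tag{9}$$

Let $X$ count the open pairs.

**First moment.** For a fixed word $w$, each coordinate of $\hat x^C_w$ depends on an in-neighbourhood of bounded depth. These neighbourhoods converge to Poisson trees, independently for two given neurons. So $m(\hat x^C_w)$ converges in probability to a constant $m_w$. By (7),
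$$\mathbb EX=\sum_z\prod_{t=0}^{L-1}\lambda(m_{w_t},z_t)^b+o(1)\ge\Theta^L-o(1).$$

**Second moment.** Given two disjoint cycles $C,C'$, a further path of length at most $R'+1$ joins two of their neurons with probability $O(1/N)$. Otherwise we may use $S=C\cup C'$ in (9). By (7), disjoint cycles therefore contribute $(\mathbb EX)^2+o(1)$ to $\mathbb EX^2$. Distinct cycles that meet have more links than neurons, and contribute $O(1/N)$.

It remains to treat two inputs $z,z'$ on the same cycle. Rotating the cycle amounts to shifting $z'$, so rotations cost a factor $\ell$. Condition as in (7), and let $p_t$ be the probability of the $t$-th condition (9) for $z$. For $v\in U^R$ and $u\in U$, set
$$p_t(v,u)=\mathbb P\big(\text{that condition holds and }|Z_{i_{t+1}}(v)+u|<1\big)+k\delta .$$
By separation, these events are disjoint for different $u$. Hence
$$\sum_up_t(v,u)\le p_t+qk\delta\le(1+\eta)p_t .$$

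Let $v_t'$ and $w_t'$ be the $R$ and $R'$ letters of $z'$ before time $t$. Both $\hat x^C_{w_t'}$ and $\hat x^C_{v_t'}$ lie in $Y^C_{v_t'}$. By (8), the $t$-th condition holds for both inputs with probability at most $p_t(v_t',z_t')$.

Use this bound for $t<L$ and the bound $p_t$ for $t\ge L$. Drop the periodicity of $z'$, and sum over its letters from $z'_{L-1}$ down to $z'_{-R}$. The result is at most $q^R(1+\eta)^L\prod_tp_t$. Therefore $\operatorname{Var}X\le\ell q^R(1+\eta)^L\,\mathbb EX+o(1)$, and

$$\mathbb P(X=0)\le bLq^R\big((1+\eta)/\Theta\big)^L+o(1).\tag{10}$$

This is as small as we wish for large $L$, whatever $R'$ is.

**From open pairs to responses.** Call a cycle $C$ *spoiled* if, for some $z$ and $t$, an in-neighbour of $i_{t+1}$ other than $i_t$ is undetermined in $Y^C_{w_t}$. Take $R'$ from Lemma 5 for a tolerance $\delta'$. By (8), a spoiled cycle of length $\ell$ exists with probability at most $k^\ell q^L\ell k\delta'+o(1)$. With $L$ fixed, this too is as small as we wish.

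Let $(C,z)$ be open and unspoiled. Start from $\mathbf 1$ at time $-R'$ and drive the network with $z$. At time $0$, overwrite the neurons $i_0,i_L,\dots,i_{(b-1)L}$ with any of the $2^b$ sign patterns, and then continue with (1).

Each resulting trajectory is a $C$-run. At every time $t\ge0$ it therefore lies in $Y^C_{w_t}$, and agrees with $\hat x^C_{w_t}$ on the fixed coordinates. By (9) and periodicity,
$$x_{i_{t+aL+1}}[t+1]=W_{i_{t+aL+1},\,i_{t+aL}}\;x_{i_{t+aL}}[t]\qquad(0\le a<b).$$
So no two of the $2^b$ trajectories ever merge.

Let $G$ be the update map over one period. Since the state space is finite, some power of $G$ is idempotent. It sends our $2^b$ states at time $0$ to distinct periodic points, which generate $2^b$ responses. In the biased regime these lie in the positive phase, by Lemma 5(a). This proves (i). ∎

### 4.4 No input does better

We prove (ii). By (6), we can fix $\theta<1$ with $\sum_u\lambda_+(u)^b<\theta^b$. Fix $C_0\ge1$ with $\theta^{C_0/2}\le e^{-b-1}$, and put $T_1=\lceil C_0\log N\rceil$. The remaining constants are chosen in the order $\eta,\delta,R,g$.

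We first deal with the conditioning. Steps 3 and 4 sum, over sets $S$ of $O(\log N)$ neurons, probabilities bounded conditionally on the rows outside $S$. The event $\mathcal G_g$ implies that no cycle of length at most $g$ avoids $S$. The latter event depends only on the rows outside $S$, and has probability $\mathbb P(\mathcal G_g)+o(1)$. So conditioning on $\mathcal G_g$ at most doubles these bounds for large $N$.

**Step 1: disjoint walks.** Suppose that an input has $2^{b-1}+1$ responses. Distinct responses differ at all sufficiently early times, so after a shift they are pairwise distinct at time $T_1$.

Let $D$ be the set of pairs $(i,t)$, $0\le t\le T_1$, at which these responses are not all equal. Join $(j,t)$ to $(i,t+1)$ when $j\to i$. Any disagreement between two responses at time $T_1$ can be traced back to time $0$ along a path of disagreements. Hence the responses have distinct restrictions to every set that separates level $0$ from level $T_1$ in $D$. Such a set has at least $b$ elements.

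By Menger's theorem, $D$ contains $b$ disjoint paths between these levels. They give $b$ walks in the reservoir that occupy distinct neurons at each time.

Let $n(t)$ count the neurons visited up to time $t$. Stop at the first time $T$ at which $n(T)\le T$ or $T=T_1$. Then $n:=n(T)\ge T$. Let $\Gamma$ be the union of the stopped walks, with vertex set $S$ and $e$ links. There are two cases.

- If $n=T$, every walk repeats a neuron. Then $T>g$ and $e\ge n$.
- Otherwise, $T=T_1$ and $e\ge n-b$.

**Step 2: few shapes.** We count walks in the manner of [15]. The expected number of subgraphs with $v$ neurons and $v+j$ links is at most $(\mathrm e^2k)^v(\mathrm ekv/N)^j$. So there are constants $c_0>0$ and $K$ such that w.h.p.:

- subgraphs on at most $c_0\log N$ neurons have no more links than neurons;
- subgraphs on at most $2bC_0\log N$ neurons have at most $K$ more links than neurons.

In $\Gamma$, at most $b$ neurons have in-degree zero, so at most $K+b$ have in-degree above one. The same holds for out-degrees, and there are at most $b$ components. Thus $\Gamma$ is a subdivision of one of boundedly many multigraphs, and has polynomially many possible isomorphism types in $T$.

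Between two given neurons there are at most two walks of any given length below $\frac14c_0\log N$. Indeed, the union of three would be connected and contain at most one cycle, ignoring directions. If that cycle is directed, the length determines the walk. Otherwise the walks are simple paths, and there are at most two.

Each of our walks is therefore specified within $\Gamma$ by boundedly many positions and bits. So the system of walks has at most $C_1T^{C_1}$ possible *shapes*, that is, forms up to relabelling of the neurons. Here $C_1$ does not depend on $N$ or $g$. A shape has at most $N^n(k/N)^e$ expected copies. This is at most $k^n$ in the first case and $k^nN^b$ in the second.

Call $i\in S$ *clean* if it has exactly one incoming link in $\Gamma$, and none of its other in-neighbours can be reached from $S$ in at most $R$ steps (zero included). A neuron that fails only the second condition supplies a path of at most $R+1$ links from $S$ to itself, with interior outside $S$ and last link outside $\Gamma$. Each such path raises the excess of links over neurons by at least one. Hence at most $3(K+b)$ neurons are not clean.

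**Step 3: most steps are decided by recent letters.** Let $w_t$ now denote the $R$ letters before time $t$. Call a step $j\to i$, from time $t$ to $t+1$, *regular* if

$$\Big|\sum_{j'\ne j}W_{ij'}\hat x_{w_t,j'}+u[t]\Big|<1.\tag{11}$$

A step of one of our walks is regular if, for some set $P$, all other in-neighbours of $i$ are fixed in $Y^P_{w_t}$. Indeed, the responses then agree with $\hat x_{w_t}$ on those neighbours, yet they do not all agree at $(i,t+1)$.

Call a simple path with $\ell\le T_1$ steps *anchored* if $\ell=T_1$, or if a further link closes a directed cycle by leaving its last neuron or entering its first. On $\mathcal G_g$ this forces $\ell\ge g$. The expected number of anchored paths with $\ell$ steps, with the closing link specified, is at most $(3k)^{\ell+1}$.

Take such a path, let $P$ be its vertex set, and prescribe its links and its closing link. The closing link affects at most one step, and (8) applies independently to the others. Sum over input words and over sets of steps. The probability that, for some input, an anchored piece of our walks has more than $\eta\ell$ irregular steps is at most
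$$\sum_{\ell\ge g}(3k)^{\ell+1}q^{R+\ell}\,2^\ell(k\delta)^{\eta\ell-1}+o(1).$$
Choose $\delta$ with $(k\delta)^\eta\le1/(12kq)$, and take $R$ from Lemma 5. The sum then tends to zero as $g\to\infty$, and we exclude this event.

If one of our walks is simple, it has $T_1$ steps and is anchored. Otherwise, cut it greedily into maximal simple pieces, each followed by the step that closes a cycle. There are at most $T/g$ closing steps. Extend the last piece backwards until a repetition stops it. All pieces are now anchored, and their total length is at most $2T$. So each walk has at most $2\eta T+T/g$ irregular steps.

Let $B$ be the set of times at which some walk makes an irregular step or enters a neuron that is not clean. A walk visits a given neuron at most $2T/g$ times. For large $g$ we obtain $|B|\le3b\eta T$.

Prescribe the links of $\Gamma$. At a clean neuron, the sum in (11) equals $Z_i(w_t)$. Therefore

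$$|Z_i(w_t)+u[t]|<1\quad\text{for all }t\notin B\text{ and all }b\text{ neurons }i\text{ entered at step }t.\tag{12}$$

**Step 4: counting inputs.** Fix the labelled walks and $B$, and condition as in (7). We bound the expected number of words $u[-R],\dots,u[T-1]$ that satisfy (12).

Reveal each row of $S$ at the first visit to its neuron. Let $f_t$ be the number of new neurons entered at step $t$, so that $\sum_tf_t=n-b$. There are $q^R$ initial words. Given the revealed rows, the expected number of admissible one-letter extensions of a word is bounded as follows.

- If $t\notin B$ and $f_t=b$, then (7) gives at most $\sum_u((\lambda_+(u)+o(1))/k)^b\le(\theta/k)^{f_t}$.
- If $t\notin B$ and $f_t<b$, some walk enters a neuron whose row is already revealed. By separation, this row allows at most one letter. The new rows all accept it with probability at most $(\theta/k)^{f_t}$.
- If $t\in B$, there are at most $q\le q(k/\theta)^b(\theta/k)^{f_t}$ extensions.

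Choose $\eta$, depending only on $k,q,b,\theta$, so small that for all $T$
$$\sum_{j\le3b\eta T}\binom Tj\big(q(k/\theta)^b\big)^j\le\theta^{-T/2}.$$
After summing over $B$, the expected number of words is at most $q^R(\theta/k)^{n-b}\theta^{-T/2}$.

Now multiply by the numbers of shapes and copies from Step 2, and use $n\ge T$. The probability that any such configuration exists is at most
$$C_1q^R(k/\theta)^b\Big(\sum_{T>g}T^{C_1}\theta^{T/2}+N^bT_1^{C_1}\theta^{T_1/2}\Big)+o(1).$$
The second term vanishes as $N\to\infty$, by the choice of $C_0$. The first vanishes as $g\to\infty$. This proves (ii).

When $b=1$, only the last step can enter a visited neuron. Bounding that step by $q$ removes the use of separation. ∎

## 5. Conclusions

For bESNs of large fixed degree, the ordered phase is not a single regime. Under the hypotheses of Theorem 1, with balanced signs and no short cycles, the ESP ends at $\Lambda_1=1$, and the best input preserves one more bit each time some $\Lambda_b$ crosses one. By Lemma 5, coexisting responses differ in only $o(N)$ neurons. The normalized Hamming distance and the entropy used in [1] thus cannot tell them apart as $N\to\infty$, although a linear readout can.

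The inputs that we construct depend on the reservoir, and we make no claim that a typical input has several responses. We have not treated small degrees, the chaotic side, or the thresholds themselves.

## References

[1] P. Verzelli, L. Livi, C. Alippi. A characterization of the Edge of Criticality in Binary Echo State Networks. IEEE MLSP, 2018. arXiv:1810.01742.

[2] H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

[3] G. Manjunath, H. Jaeger. Echo state property linked to an input. *Neural Computation* 25, 2013.

[4] I. B. Yildiz, H. Jaeger, S. J. Kiebel. Re-visiting the echo state property. *Neural Networks* 35, 2012.

[5] G. Wainrib, M. N. Galtier. A local echo state property through the largest Lyapunov exponent. *Neural Networks* 76, 2016.

[6] A. Ceni, P. Ashwin, L. Livi, C. Postlethwaite. The echo index and multistability in input-driven recurrent neural networks. arXiv:2001.07694, 2020.

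[7] P. Ashwin, A. Ceni. Transitions in echo index and dependence on input repetitions. arXiv:2309.04728, 2023.

[8] B. Derrida, Y. Pomeau. Random networks of automata: a simple annealed approximation. *Europhysics Letters* 1, 1986.

[9] N. Bertschinger, T. Natschläger. Real-time computation at the edge of chaos in recurrent neural networks. *Neural Computation* 16, 2004.

[10] T. Rohlf. Critical line in random threshold networks with inhomogeneous thresholds. *Physical Review E* 78, 2008.

[11] L. Baumgarten, S. Bornholdt. Critical excitation-inhibition balance in dense neural networks. arXiv:1903.12632, 2019.

[12] C. Seshadhri, Y. Vorobeychik, J. R. Mayo, R. C. Armstrong, J. R. Ruthruff. Influence and dynamic behavior in random Boolean networks. arXiv:1107.3792, 2011.

[13] H. Flyvbjerg. An order parameter for networks of automata. *Journal of Physics A* 21, 1988.

[14] S. Marcus, A. M. Turner, G. Bunin, B. Derrida. Fixed points of Boolean networks with sparse connections. arXiv:2603.01008, 2026.

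[15] C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Annales Scientifiques de l'École Normale Supérieure* 53, 2020.
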